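# THE STATISTICAL PRICE OF AN UNKNOWN DECAY LAW: A SZEGŐ THEOREM FOR BEST-ASYMPTOTE IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sharp guarantees for finding the training run with the smallest limiting loss assume that the decay exponents of the learning curves are known. We remove that assumption. Each transient is an arbitrary nonnegative mixture of power laws, and the learner knows only that the exponents are at least $r\in(0,1/2)$. The cost then changes from a constant factor to a new exponent, $\gamma=\sqrt{r(1-r)}$. For one run and **every** mixing measure $\nu$, we prove that the uncertainty about the limit after $n$ noisy updates, multiplied by $n^\gamma$, converges to an explicit Szegő integral of $\nu$. For two runs separated by $cT^{-\gamma}$, we compute the limiting minimax error of deterministic designs and show that adaptive sampling has the same error exponent. For any number of simultaneously near-tied runs with positive Szegő integrals, we determine the instance-optimal expected budget, constant included, as first the gaps and then the error level tend to zero. One policy attains it without knowing the mixing measures or any bound on their mass. The budget scales as $\Delta^{-1/\gamma}$. At $r=0.1$ this is $\Delta^{-10/3}$, whereas guarantees based on a decay envelope require $\Delta^{-10}$.

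## 1 INTRODUCTION

A learner divides updates among $K$ runs and wants the one whose loss will end up lowest. Anonymous (2026) studies this task when the mean loss after $s$ updates is $\mu_i+\beta_is^{-r}$ with $r$ known. That paper shows that not knowing $\beta_i$ multiplies the budget by $\kappa(r)=(1-r)^2/r^2$ when $r<1/2$.

In practice the decay law is unknown too. Even in solvable models of stochastic gradient descent, several power laws contribute to the loss (Paquette et al., 2024). A misspecified term creates a bias that eventually dominates root-$n$ noise. We therefore let the $s$th update of arm $i$ return

$$Y_{i,s}=m_{\mu_i,\nu_i}(s)+\varepsilon_{i,s},\qquad m_{\mu,\nu}(s):=\mu+\int s^{-u}\,\nu(du),\qquad \varepsilon_{i,s}\overset{\rm iid}{\sim}N(0,\sigma^2).\tag{1}$$

The *spectrum* $\nu_i$ is an unknown member of $\mathcal M$, the set of finite nonnegative measures on $[r,\infty)$. Only $\sigma$ and the lower bound $r\in(0,1/2)$ are known. For $r>1/2$, the sample mean already has negligible bias.

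How many updates are needed to certify the best limit? Waiting until the transients fall below the gap $\Delta$ takes order $\Delta^{-1/r}$ updates. With a known exponent, order $\kappa(r)\Delta^{-2}$ suffices. We show that the answer in (1) is $\Delta^{-1/\gamma}$, where

$$\gamma:=\sqrt{r(1-r)},\qquad\text{equivalently}\qquad \frac1\gamma=\kappa(r)^{1/4}+\kappa(r)^{-1/4}.\tag{2}$$

Thus the variance factor of the parametric problem reappears in the exponent. A second number,

$$\theta:=\frac2\pi\arcsin(1-2r),\tag{3}$$

governs the dependence on noise and confidence.

**Contributions.**

1. **An exact law for every learning curve.** Among curves within Euclidean distance $x$ of $m_{\mu,\nu}$ on the first $n$ updates, the limit can move by exactly $(G(\nu)x^{1-\theta}+o(1))n^{-\gamma}$. The functional $G$ is explicit, and no regularity of $\nu$ is assumed (Theorem 1).
2. **The two-arm minimax error.** We compute it for deterministic designs (Proposition 1). Adaptive allocation and stopping do not improve its exponent (Theorem 2).
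3. **The instance-optimal $K$-arm budget.** It equals $\Gamma\,\Delta^{-1/\gamma}(2\sigma^2\log(1/\delta))^{(1-\theta)/(2\gamma)}$ to first order, where $\Gamma$ is the value of an explicit convex program. The result allows simultaneous near ties and needs no amplitude envelope (Theorem 3).

**Notation.** We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. For a function $f$, put $\|f\|_n^2=\sum_{s\le n}f(s)^2$. The norm $\|\cdot\|$ is Euclidean for vectors and total variation for measures. For a finite weight sequence, put $w[u]:=\sum_sw_ss^{-u}$. If $w[0]=1$, the estimator $\langle w,Y\rangle$ of $\mu$ has bias $\int w[u]\,d\nu$ and standard deviation $\sigma\|w\|$. A policy has stopping time $\tau$ and recommendation $\psi$, and it may randomize.

## 2 Related works

Cella et al. (2021) and Takemori et al. (2024) analyze rested bandits whose curves lie in a known finite-dimensional family. Anonymous (2026) introduces the limiting intercept as the target and obtains exact constants for one known exponent. Its unrestricted $K$-arm theorem has one close challenger, and its fixed-confidence theorem assumes an amplitude envelope. Jamieson & Talwalkar (2016) and Mussi et al. (2024) allow nonparametric curves and pay for the remaining transient through its decay rate. For the limit of (1), that approach gives $\Delta^{-1/r}$.

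In the variable $\log s$, our transients are completely monotone. The closest analytic work is Brown & Grabovsky (2024), who prove a power law for extrapolating such functions from a fixed interval to a finite point. Demanet & Townsend (2016) and Batenkov et al. (2018) treat other analytic classes. Here the window grows, the precision varies exponentially along it, and the target lies at infinity. We also obtain the leading constant at each individual curve.

**Statistical positioning.** Moduli of continuity and their relation to linear confidence bounds come from Donoho (1994), Cai et al. (2013), and Armstrong & Kolesár (2018). Our contribution is to evaluate the modulus of (1) and transfer it to adaptive identification. We borrow Szegő's extremal theorem (Simon, 2005) and the continuous Chebyshev window of van der Maas (1954). The factor $2^\theta$ in our constant parallels the doubling on intervals in Widom (1969). The pilot-then-verify policy follows Kiefer & Sacks (1963), and its allocation program plays the role of the characteristic time of Garivier & Kaufmann (2016).

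Table 1: Budgets for separating two limits at distance $\Delta$.

| | Anonymous (2026) | Envelope arguments | This paper |
|---|---|---|---|
| Transient | $\beta s^{-r}$, known exponent | at most $Bs^{-r}$ | any mixture with exponents $\ge r$ |
| Budget | $\kappa(r)\Delta^{-2}$ | $\Delta^{-1/r}$ | $\Delta^{-1/\sqrt{r(1-r)}}$ |
| Leading constant | exact, minimax | upper bound | exact, minimax and instance-wise |

## 3 The Single-Arm Price of an Unknown Decay Law

Define the one-sided local moduli

$$\omega_n^\pm(x;\nu):=\sup\{\pm(\mu'-\mu):\ \mu'\in\mathbb R,\ \nu'\in\mathcal M,\ \|m_{\mu',\nu'}-m_{\mu,\nu}\|_n\le x\}.$$

They do not depend on $\mu$. Put $a=1/2-r$ and $I=[-a,a]$, and set

$$\Pi(dy):=\frac{\gamma\,dy}{\pi(\gamma^2+y^2)},\qquad V(y):=\left(\frac{|y|(\gamma^2+y^2)}{2\gamma\sqrt{y^2-a^2}}\right)^{1/2}\quad(y\notin I).$$

Then $a^2+\gamma^2=1/4$ and $\Pi(I)=\theta$. The map $u(y)=1/2-\sqrt{a^2-y^2}$ carries $\Pi|_I$ to the measure

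$$\lambda(du)=\frac{\gamma(1-2u)\,du}{\pi u(1-u)\sqrt{(u-r)(1-r-u)}},\qquad r<u<\tfrac12.$$

Let $\rho$ be the density, with respect to $\lambda$, of the absolutely continuous part of $\nu$ on $(r,1/2)$. With $e^{-\infty}=0$, define

$$G(\nu):=A_r\exp\int\log\rho\,d\lambda,\qquad A_r:=\frac{2^\theta}{(1-\theta)^{(1-\theta)/2}}\exp\int_{I^c}\log V\,d\Pi.\tag{4}$$

**Theorem 1 (Szegő law for the limit of a learning curve).** *For every $\nu\in\mathcal M$, every $x>0$, and both signs,*

$$\lim_{n\to\infty}n^\gamma\,\omega_n^\pm(x;\nu)=G(\nu)\,x^{1-\theta}.\tag{5}$$

*Proof.* See Appendix A.

A logarithmic correction to one power law already incurs the full exponent. The transient $\beta s^{-r}/(1+\log s)$ has spectral density $\beta e^{-(u-r)}$, so $G(\nu)>0$. Atoms and exponents above $1/2$ do not affect the constant. By Jensen's inequality,

$$G_B:=\max_{\|\nu\|\le B}G(\nu)=A_r(B/\theta)^\theta,\qquad\text{attained at }\nu=B\lambda/\theta.\tag{6}$$

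**Corollary 1.** *Fix $\alpha\in(0,1/2)$. Consider upper confidence bounds $U(Y_1,\dots,Y_n)$ for $\mu$ with coverage at least $1-\alpha$ on all of $\mathbb R\times\mathcal M$. The infimum of the median of $U-\mu$ at $(\mu,\nu)$ is*

$$\big(G(\nu)(\sigma z_\alpha)^{1-\theta}+o(1)\big)n^{-\gamma}.$$

*For each $B>0$, the minimax root-mean-squared error for $\mu$ over $\|\nu\|\le B$ has exact order $n^{-\gamma}$.*

**Proof roadmap.** In the coordinate $z=1/2-u$, a linear estimator's variance is an $L^2$ norm on the imaginary axis. Its bias is governed by the segment $[0,a]$, and its response to $\mu$ is read at $z=1/2$. The map $p=\sqrt{z^2-a^2}$ opens the axis and the segment into one line and sends $1/2$ to $\gamma$. This turns the trade-off into Szegő's extremal problem. For the converse, the Poisson formula converts bounded analytic functions into indistinguishable curves. A fractional-linear modification keeps their spectra nonnegative without losing the constant.

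## 4 Two Arms with Deterministic Prefixes

Let $K=2$, $\|\nu_i\|\le B$, $|\mu_1-\mu_2|\ge cT^{-\gamma}$, and $\tau\le T$. Write $\mathfrak R_T^{\rm det}(c)$ for the minimax probability of a wrong recommendation when both prefix lengths are fixed in advance. Define $z(c)>0$ by

$$c=2^{1+\gamma}G_B\big(\sigma z(c)/\sqrt2\big)^{1-\theta}.\tag{7}$$

**Proposition 1 (Exact deterministic value).** *For all $B,c>0$, $\mathfrak R_T^{\rm det}(c)\to\Phi(-z(c))$. Equal prefixes and linear estimators attain the limit.*

*Proof.* See Appendix B.

## 5 Two Arms with Adaptive Sampling

Let $\mathfrak R_T(c)$ be the minimax error over the same class when allocation and stopping may depend on the data.

**Theorem 2 (Adaptive error exponent).** *For every integer $J\ge1$,*

$$\Phi\big(-(1+1/J)z(c)-z_{1/(2J)}\big)\le\liminf_T\mathfrak R_T(c)\le\limsup_T\mathfrak R_T(c)\le\Phi(-z(c)).$$

*In particular, both limits equal $\exp\{-(1+o(1))z(c)^2/2\}$ as $c\to\infty$.*

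*Proof.* See Appendix B.

## 6 Instance-Optimal Identification with K Arms

Call a policy *$\delta$-correct* if $\mathbb P(\tau<\infty,\ \psi\notin\arg\min_i\mu_i)\le\delta$ on all of $(\mathbb R\times\mathcal M)^K$. This class has no mass bound and no minimum gap.

Fix spectra with $G_i:=G(\nu_i)>0$. Fix $h\in\mathbb R^K$ with $h_b=0<h_j$ for $j\ne b$, and let $\mu_i=\mu_0+\Delta h_i$. With $q=2/(1+\theta)$, define

$$\Gamma:=\min\Big\{\sum_it_i:\ t_i>0,\quad (G_bt_b^{-\gamma})^q+(G_jt_j^{-\gamma})^q\le h_j^q\ \text{ for all }j\ne b\Big\},\tag{8}$$

$$\Lambda:=\sigma\sqrt{2\log(1/\delta)},\qquad N:=(\Lambda^{1-\theta}/\Delta)^{1/\gamma}.$$

**Theorem 3 (Exact instance-optimal budget).** *Every family of $\delta$-correct policies, even one tuned to the instance, satisfies*

$$\liminf_{\delta\downarrow0}\liminf_{\Delta\downarrow0}\ \mathbb E\tau/N\ge\Gamma.$$

*There is a $\delta$-correct family, depending only on $(K,r,\sigma,\Delta,\delta)$, such that for every $h$ and all spectra as above,*

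$$\limsup_{\delta\downarrow0}\limsup_{\Delta\downarrow0}\ \mathbb E\tau/N\le\Gamma.$$

*Proof.* See Appendix C.

The power of $\log(1/\delta)$ in $N$ is $(1-\theta)/(2\gamma)\in(2/\pi,1)$. In this regime the budget therefore grows sublinearly in $\log(1/\delta)$. The policy uses $\Delta$ only as a unit of scale, since $h$ is unknown. Appendix C.3 gives a rule that needs no such unit and retains the exponent $1/\gamma$, up to logarithmic factors.

**Finite sums.** The first $n$ values of any mixture, including its mass, are reproduced by a nonnegative measure with at most $n$ atoms (Richter, 1957). Hence Proposition 1 and Theorem 2 also hold for finite sums of power laws with an unrestricted number of terms. The lower bound of Theorem 3 needs correctness only on such sums.

## 7 Limitations and Conclusion

An unknown decay law changes the budget for best-asymptote identification from $\Delta^{-2}$ to $\Delta^{-1/\sqrt{r(1-r)}}$. The leading constant depends on each curve only through the geometric mean (4).

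We assume independent Gaussian noise, a known variance, and a valid lower bound $r$. The approximations improve with $\log n$, so the constants may emerge slowly, and we report no experiments. When $G(\nu)=0$, as for a fixed finite sum, Theorem 1 gives $o(n^{-\gamma})$ without identifying the faster rate. Theorem 2 determines the adaptive error exponent, but not the adaptive error at fixed $c$. The limits in Theorem 3 are taken in the stated order.

## A Proof of the Single-Arm Law

The appendices use four standard results.

- **Szegő's theorem** (Simon, 2005). Let $Q$ be a finite positive measure on the unit circle, and let $Q'$ be the density of its absolutely continuous part with respect to normalized arc length. The infimum of $\int|P|^2dQ$ over polynomials with $P(0)=1$ is $\exp\int\log Q'$.
- **Poisson formula and outer functions** (Garnett, 1981). If $H$ is bounded and analytic on $\operatorname{Re}p>0$, then $H(\gamma)=\int H(iy)\,d\Pi$. Every bounded even $f\ge0$ with $\log f\in L^1(\Pi)$ is the boundary modulus of such a function $R$, with $R(\bar p)=\overline{R(p)}$ and $R(\gamma)=\exp\int\log f\,d\Pi$.
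- **Minimax theorem** (Fan, 1953). An infimum over a convex set and a maximum over a compact convex set commute if the objective is convex in the first variable and continuous and concave in the second.
- **Neyman–Pearson bound.** Suppose two Gaussian laws with covariance $\sigma^2\mathrm{Id}$ have means at distance at most $\sigma d$. Then every event $E$, possibly randomized, satisfies
$$\mathbb P'(E)\ge\Phi\big(\Phi^{-1}(\mathbb P(E))-d\big).\tag{9}$$

Put $L=\log(n+1)$. We view $\rho$ as the even function $\rho(u(y))$ on $I$, and write $y(u)\in[0,a]$ for the inverse of $u(y)$. For $y\notin I$, put $\xi=\operatorname{sgn}(y)\sqrt{y^2-a^2}$. Then

$$V^2\,d\Pi=d\xi/(2\pi).\tag{10}$$

We also need the bound

$$0\le\lfloor s\rfloor^{-u}-s^{-u}\le1/\lfloor s\rfloor\le2/s\qquad(s\ge1,\ u\ge0).\tag{11}$$

It is immediate for $s<2$. For $s\ge2$ it follows from the mean value theorem and $u2^{-u}\le1$.

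### A.1 The extremal problem

Let $\mathcal S$ be the convex set of functions $S(p)=\int k(t)e^{-tp}dt$, with real $k\in C_c^\infty(0,\infty)$, such that $S(\gamma)=1$ and $S(ia)=0$. Define

$$v(S)^2:=\int_{I^c}|S(iy)|^2V^2d\Pi,\qquad \varphi_S(u):=2|S(iy(u))|\,\mathbf 1\{u\le1/2\}.$$

The function $\varphi_S$ is continuous on $[r,\infty)$.

**Lemma 1.** *For $\nu\in\mathcal M$ and $x>0$,*

$$\inf_{S\in\mathcal S}\Big\{xv(S)+\int\varphi_S\,d\nu\Big\}=G(\nu)x^{1-\theta}.$$

*Proof.* Let $\Psi=2\rho$ on $I$ and $\Psi=xV/\sqrt{1-\theta}$ on $I^c$. By (4), $\exp\int\log\Psi\,d\Pi=G(\nu)x^{1-\theta}$. By Cauchy–Schwarz, the objective is at least $\int\Psi|S|\,d\Pi$. Jensen's inequality and $\int\log|S|\,d\Pi\ge\log S(\gamma)=0$ give the lower bound.

For the upper bound, lift $\nu|_{[r,1/2]}$ to an even measure on $I$. Let $\nu_0$ be its singular part plus unit atoms at $\pm a$. For $M>0$, set

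$$dQ=\Psi^2\mathbf 1_{I^c}\,d\Pi+4\rho(\rho\wedge M)\mathbf 1_I\,d\Pi+4M\,d\nu_0 .$$

Cauchy–Schwarz gives

$$xv(S)+2\int_I|S|(\rho\,d\Pi+d\nu_0)\le\Big(1-\theta+\int_I\max(1,\rho/M)\,d\Pi+\frac{\|\nu_0\|}M\Big)^{1/2}\|S\|_{L^2(Q)}.\tag{12}$$

The prefactor tends to one as $M\to\infty$.

Consider functions $S(p)=\frac{2\gamma}{p+\gamma}P\big(\frac{p-\gamma}{p+\gamma}\big)$, where $P$ is a polynomial with $P(0)=1$. The Möbius map carries $\Pi$ to normalized arc length. The measure $|2\gamma/(iy+\gamma)|^2dQ$ is finite, and the logarithm of this extra factor has $\Pi$-mean zero. By Szegő's theorem,

$$\inf_P\|S\|_{L^2(Q)}=\exp\Big(\frac12\int\log\frac{dQ}{d\Pi}\,d\Pi\Big)\le G(\nu)x^{1-\theta}.$$

Since $Q$ is even, real coefficients suffice.

The kernel of such an $S$ is a real polynomial times $e^{-\gamma t}$. Approximate it in $L^1\cap L^2$ by kernels in $C_c^\infty(0,\infty)$, and renormalize at $\gamma$. The transforms converge uniformly and in $L^2(dy)$. They therefore converge in $L^2(Q)$, because $Q$ is bounded by a finite measure plus a multiple of Lebesgue measure.

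Finally, the added atoms force $|S(ia)|=O(M^{-1/2})$ for near-minimizers. The functions $e^{-\gamma t},\cos at,\sin at$ are linearly independent. Thus adding $O(M^{-1/2})$ multiples of two fixed kernels makes $S(ia)=0$ and preserves $S(\gamma)=1$. This changes the objective by $O(M^{-1/2})$. Let $M\to\infty$. □

### A.2 Linear estimators

**Lemma 2.** *For $S\in\mathcal S$ and all large $n$, there are $w_n\in\mathbb R^n$ with $w_n[0]=1$ and $\limsup n^\gamma\|w_n\|\le v(S)$ such that, uniformly in $u\ge r$,*

$$n^\gamma w_n[u]=2\operatorname{Re}\big(e^{iLy(u)}S(iy(u))\big)\mathbf 1\{u\le1/2\}+o(1).\tag{13}$$

*Proof.* Take $L$ beyond the support of $k$, and define

$$E_L(z):=2\int k(t)\cosh\big((L-t)\sqrt{z^2-a^2}\big)\,dt.$$

This is an even entire function of exponential type at most $L$. On $[0,a]$ and on the imaginary axis it equals $2\operatorname{Re}(e^{iLy}S(iy))$, where $y=\sqrt{a^2-z^2}$. In particular, it decays rapidly on the imaginary axis. By the Paley–Wiener theorem,

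$$E_L(z)=\int_{-L}^Lg_L(t)e^{zt}dt,\qquad g_L(t)=\frac1{2\pi}\int E_L(i\xi)e^{-i\xi t}d\xi,$$

with $g_L$ real and even. The functions $g_L$ are uniformly bounded. The Riemann–Lebesgue lemma, applied in the variable $y$, shows that $g_L\to0$ pointwise. Together with Plancherel's identity and (10), it also gives

$$\int_0^Lg_L^2=\frac1{4\pi}\int E_L(i\xi)^2d\xi\longrightarrow\frac1{2\pi}\int|S(iy)|^2d\xi=v(S)^2.$$

Put $F_L(z)=\int_0^Lg_L(t)e^{zt}dt$, so that $F_L(z)+F_L(-z)=E_L(z)$. For $z>0$,

$$F_L(-z)=\frac1{2\pi}\int E_L(i\xi)\frac{z}{z^2+\xi^2}\,d\xi.$$

Its modulus is at most the Poisson integral of $\xi\mapsto|S(iy)|$. That bound does not depend on $L$. It vanishes as $z\to\infty$, and also as $z\downarrow0$ because $S(ia)=0$. On compact subsets of $(0,\infty)$, the Riemann–Lebesgue lemma applies uniformly. Hence $\sup_{z\ge0}|F_L(-z)|\to0$.

It follows that $F_L(1/2-u)$ equals the right side of (13), uniformly in $u\ge r$. Also $F_L(1/2)=e^{\gamma L}+o(1)$.

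Now set $\tilde w_s=\int_{\log s}^{\log(s+1)}g_L(t)e^{t/2}dt$ for $s\le n$. Cauchy–Schwarz gives $\|\tilde w\|^2\le\int_0^Lg_L^2$. By (11) and dominated convergence,

$$\sup_{u\ge0}\big|\tilde w[u]-F_L(1/2-u)\big|\le2\int_0^L|g_L(t)|e^{-t/2}dt\to0.$$

Take $w_n=\tilde w/\tilde w[0]$. □

The next lemma shows that the envelope of the bias can be estimated with arbitrarily small variance.

**Lemma 3.** *For $S\in\mathcal S$ and $\eta>0$, there are a finite sequence $f$ and $\eta'>0$ with $f[0]=0$, $\|f\|\le\eta$, and*

$$\eta'\le f[u]-\varphi_S(u)\le\eta\qquad(u\ge r).$$

*Proof.* We first show that $(0,\varphi_S)$ lies in the closure, in $\ell^2\times C[r,\infty]$, of the pairs $(f,f[\cdot])$ with $f$ finite and $f[0]=0$.

Suppose that $\ell\in\ell^2$ and a signed measure $\varsigma$ annihilate all these pairs. Then $\ell_s+\int s^{-u}d\varsigma$ is constant in $s$. The constant is zero because both terms vanish at infinity. By (11), the function $g(s)=\int_{[r,\infty)}s^{-u}d\varsigma$ belongs to $L^2(1,\infty)$.

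Consequently $\int_1^\infty g(s)s^{z-1}ds$ is analytic for $\operatorname{Re}z<1/2$. For $\operatorname{Re}z<r$ it equals $\int(u-z)^{-1}\varsigma(du)$. This Cauchy transform therefore extends analytically across $[r,1/2)$, and Stieltjes inversion shows that $\varsigma$ vanishes there. Thus $\int\varphi_S\,d\varsigma=0$, and the Hahn–Banach theorem proves the claim.

Take a sufficiently close approximation and add $(\eta/2)(1,-1,0,\dots)$. The transform of the added sequence lies between $(1-2^{-r})\eta/2$ and $\eta/2$, and its norm is below $\eta$. □

Write $\bar\nu=\nu+\nu_{\rm sing}$, where $\nu_{\rm sing}$ is the Lebesgue-singular part of $\nu$. Note that $G(\bar\nu)=G(\nu)$.

**Lemma 4 (One-sided estimators).** *For $S\in\mathcal S$, $\eta>0$, and all large $n$, there are $w_n^\pm\in\mathbb R^n$ with $w_n^\pm[0]=1$ and $0\le\pm w_n^\pm[u]\le Cn^{-\gamma}$ for all $u\ge r$, where $C=C(S,\eta)$. They do not depend on $\nu$. For every $\nu\in\mathcal M$,*

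$$\limsup_nn^\gamma\|w_n^\pm\|\le v(S)+\eta,\qquad\limsup_nn^\gamma\!\int|w_n^\pm[u]|\,d\nu\le\int\varphi_S\,d\bar\nu+\eta\|\nu\|.$$

*Proof.* Take $w_n^\pm=w_n\pm n^{-\gamma}f$. The oscillating term in (13) has modulus at most $\varphi_S$, so Lemma 3 gives the signs and the uniform bound. The integral of that term against the absolutely continuous part of $\nu$ vanishes by the Riemann–Lebesgue lemma. Its integral against $\nu_{\rm sing}$ has modulus at most $\int\varphi_S\,d\nu_{\rm sing}$. □

### A.3 Indistinguishable curves

**Lemma 5.** *Let $0<d<G(\nu)x^{1-\theta}$ and choose a sign. There are $\nu_n\in\mathcal M$ with $\|\nu_n\|\to\|\nu\|$ such that, for all large $n$,*

$$\|m_{\mu\pm dn^{-\gamma},\,\nu_n}-m_{\mu,\nu}\|_n\le x.$$

*Proof.* **Step 1: an identity.** On $\operatorname{Re}p>0$, let $\zeta(p)=\sqrt{p^2+a^2}$ be the branch that is positive for $p>0$. The difference $\zeta(p)-p$ is bounded, and $\zeta(\gamma)=1/2$. The boundary value $\zeta(iy)$ is $1/2-u(y)$ on $I$ and $i\xi$ on $I^c$.

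Let $H$ be bounded and analytic, with $H(\bar p)=\overline{H(p)}$. For $0\le t\le L$, the function $H(p)e^{t\zeta(p)-Lp}$ is bounded. Apply the Poisson formula to it, multiply by $e^{-t/2}$, and set $s=e^t$. For real $s\in[1,n+1]$ this gives

$$D(s):=H(\gamma)e^{-\gamma L}-\int_I\operatorname{Re}\big(H(iy)e^{-iLy}\big)s^{-u(y)}d\Pi=s^{-1/2}\int_{I^c}H(iy)e^{-iLy}s^{i\xi}d\Pi.\tag{14}$$

By Plancherel's identity and (10),

$$\int_1^{n+1}D(s)^2ds\le\int_{I^c}|H|^2V^{-2}d\Pi.\tag{15}$$

If $\operatorname{Re}(He^{-iLy})\le\rho$ almost everywhere on $I$, then $m_{\mu,\nu}+D$ has a nonnegative spectrum $\nu_n$. Its limit is $\mu+H(\gamma)e^{-\gamma L}$.

**Step 2: the choice of $H$.** Pick $x'<x$ with $d<G(\nu)x'^{\,1-\theta}$. For $M,\eta>0$, set

$$\rho_M=\rho\wedge M,\qquad V_M=\big(x'V/\sqrt{1-\theta}\big)\wedge M.$$

Let $\chi(y)\ge0$ be an even trigonometric polynomial of any period. Let $R$ be the outer function with

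$$|R|=\frac{\rho_M}{1+\eta+|1-\chi\rho_M|}\ \text{ on }I,\qquad|R|=\frac{V_M}{2+\chi V_M}\ \text{ on }I^c.$$

Then $\operatorname{ess\,sup}\chi|R|<1$.

We claim that the parameters can be chosen so that $2R(\gamma)>d$. Indeed,

$$\log(2R(\gamma))\ge\int_I\log(2\rho_M)\,d\Pi+\int_{I^c}\log V_M\,d\Pi-\eta-\int_I|1-\chi\rho_M|\,d\Pi-M\int_{I^c}\chi\,d\Pi.$$

As $M\to\infty$, the sum of the first two terms increases to $\log(G(\nu)x'^{\,1-\theta})$. Fix $M$ large. Since $\rho>0$ almost everywhere, the last two terms are small if $M'$ is large and $\chi$ is close in $L^1(\Pi)$ to $\min(1/\rho_M,M')\mathbf 1_I$. Fejér means of a periodization with a long period provide such a $\chi$. This proves the claim.

For $L$ larger than every frequency of $\chi$, define

$$H(p):=\frac{\pm2R(p)}{1\pm\chi(-ip)R(p)e^{-Lp}}.\tag{16}$$

The second term of the denominator is bounded and analytic, with boundary modulus $\chi|R|$. So $H$ is bounded and analytic, uniformly in $L$. Moreover, $H(\gamma)\to\pm2R(\gamma)$.

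**Step 3: feasibility.** For $\chi\ge0$ and complex $Z$ with $\chi|Z|<1$, one has $\operatorname{Re}\frac Z{1+\chi Z}\le\frac{|Z|}{1+\chi|Z|}$. Taking $Z=\pm Re^{-iLy}$ gives, on $I$,

$$\operatorname{Re}(He^{-iLy})\le\frac{2\rho_M}{1+\eta+|1-\chi\rho_M|+\chi\rho_M}\le\rho.$$

On $I^c$ we have $|H|\le2|R|/(1-\chi|R|)=V_M$. Hence the right side of (15) is at most $x'^2$.

Expand $He^{-iLy}$ as a uniformly convergent geometric series in $e^{-iLy}$. The series has no constant term. By the Riemann–Lebesgue lemma, $D(s)\to0$ for each fixed $s$, and $\|\nu_n\|\to\|\nu\|$.

By (11), $|D(\lfloor s\rfloor)-D(s)|\le C/s$ uniformly in $n$. This difference therefore tends to zero in $L^2(1,\infty)$. Thus $\limsup\|D\|_n\le x'<x$.

For large $n$, the limit of the curve has moved by more than $dn^{-\gamma}$. A convex combination with $m_{\mu,\nu}$ makes the displacement exact. □

### A.4 Proofs of Theorem 1 and Corollary 1

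If $\|m_{\mu',\nu'}-m_{\mu,\nu}\|_n\le x$, then

$$\mu'\le\langle w_n^+,m_{\mu',\nu'}\rangle\le\mu+\int w_n^+[u]\,d\nu+x\|w_n^+\|.$$

Lemma 4, followed by Lemma 1 for $\bar\nu$, gives $\limsup n^\gamma\omega_n^+\le G(\nu)x^{1-\theta}$. The weights $w_n^-$ give the same bound for $\omega_n^-$. Lemma 5 gives the reverse inequalities when $G(\nu)>0$, and they are trivial otherwise. This proves Theorem 1.

The bound $U=\langle w_n^+,Y\rangle+\sigma z_\alpha\|w_n^+\|$ has the required coverage. Its median excess is $\int w_n^+[u]\,d\nu+\sigma z_\alpha\|w_n^+\|$, which we have just optimized.

Conversely, let $U$ be any valid bound, and let $m_{\mu',\nu'}$ lie within distance $x<\sigma z_\alpha$ of the true curve. By (9), $\mathbb P_{\mu,\nu}(U<\mu')<1/2$. So the median excess is at least $\omega_n^+(x;\nu)$.

For the mean-squared error, Lemma 2 gives the upper bound uniformly over $\|\nu\|\le B$. Lemma 5, with $\nu=B\lambda/(2\theta)$ and $x=\sigma$, gives a two-point lower bound of the same order. □

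## B Proofs of the Two-Arm Results

**Upper bound.** Apply the minimax theorem to the weakly compact set of nonnegative measures on $[r,1/2]$ with mass at most $B$. With Lemma 1 and (6), it gives

$$\inf_{S\in\mathcal S}\{xv(S)+B\max\varphi_S\}=G_Bx^{1-\theta}.$$

Fix $0<z'<z(c)$ and put $x=\sigma z'/\sqrt2$. By (7), some $S$ satisfies $xv(S)+B\max\varphi_S<2^{-1-\gamma}c$.

Pull each arm $n=\lfloor T/2\rfloor$ times and compare the estimators of Lemma 2. For large $T$, uniformly over the class, their difference has a mean of the correct sign and of modulus at least $2xv(S)n^{-\gamma}$. Its standard deviation is at most $(\sqrt2\sigma v(S)+o(1))n^{-\gamma}$. The limiting error is therefore at most $\Phi(-z')$. Let $z'\uparrow z(c)$.

**Alternatives.** Fix $J$ and $z'>(1+1/J)z(c)$. Every pair of counts with sum at most $T$ is bounded coordinatewise by $(t_1T,t_2T)$ for one of the $J$ vectors

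$$t=\big(k/J,\ (J+1-k)/J\big),\qquad1\le k\le J.$$

Since $2\gamma=\sin(\pi(1-\theta)/2)$, we have $\gamma<1-\theta$. Convexity of $t\mapsto t^{-\gamma}$ and (7) then give, for each of these vectors and some $B'<B$,

$$G_{B'}(\sigma z'/\sqrt2)^{1-\theta}(t_1^{-\gamma}+t_2^{-\gamma})>c.$$

Let $\mathbb P_0$ give both arms limit zero and spectrum $B'\lambda/\theta$. Apply Lemma 5 with $x=\sigma z'/\sqrt2$ and prefix lengths $\lceil t_iT\rceil$, moving the two limits in opposite directions. For each $t$ and each choice of best arm, this produces an admissible instance. On those prefixes, its mean vector is within $\sigma z'$ of the mean under $\mathbb P_0$.

**Deterministic prefixes.** Choose a vector $t$ that covers the design. The two corresponding instances are within $2\sigma z'$ of each other. Their equal-prior testing error is at least $\Phi(-z')$. Letting $J\to\infty$ and $z'\downarrow z(c)$ proves Proposition 1.

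**Adaptive policies.** Consider the $2J$ events that the final counts are bounded by $(t_1T,t_2T)$ and that $\psi=i$. One of them has $\mathbb P_0$-probability at least $1/(2J)$. It is determined by the corresponding prefixes and the policy's randomization.

Choose the alternative in which $i$ is wrong. By (9), its error probability is at least $\Phi(-z_{1/(2J)}-z')$. This proves the displayed bounds of Theorem 2. The last assertion follows by taking $J=\lceil z(c)\rceil$. □

## C Proof of the K-Arm Theorem

For $A_1,A_2>0$, Hölder's inequality gives

$$\max_{x_i\ge0,\ x_1^2+x_2^2\le1}\big(A_1x_1^{1-\theta}+A_2x_2^{1-\theta}\big)=(A_1^q+A_2^q)^{1/q}.\tag{17}$$

### C.1 Lower bound

Fix $\Gamma'<\Gamma$. Choose finitely many positive vectors $t$, each with $\sum t_i<\Gamma$, such that every nonnegative vector with sum at most $\Gamma'$ is bounded coordinatewise by one of them.

Each chosen $t$ is infeasible in (8). By (17), there are $j\ne b$ and $x_b,x_j>0$ with

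$$x_b^2+x_j^2<1,\qquad G_bt_b^{-\gamma}x_b^{1-\theta}+G_jt_j^{-\gamma}x_j^{1-\theta}>h_j.$$

Fix $\delta$ and let $\Delta$ be small. Use Lemma 5 to raise $\mu_b$ and lower $\mu_j$, with radii $\Lambda x_b,\Lambda x_j$ and prefix lengths $\lceil t_bN\rceil,\lceil t_jN\rceil$. Because $\Lambda^{1-\theta}N^{-\gamma}=\Delta$, the combined displacement can exceed $\Delta h_j$. Arm $b$ is then suboptimal.

Consider the event that the policy stops, recommends $b$, and pulls every arm $i$ at most $t_iN$ times. Its probability under the alternative is at most $\delta$. By (9), its true probability is at most

$$\Phi\Big(\sqrt{x_b^2+x_j^2}\,\Lambda/\sigma-z_\delta\Big).$$

This tends to zero as $\delta\downarrow0$, since $z_\delta\sim\Lambda/\sigma$. Sum over the chosen vectors and add $\delta$ for a wrong recommendation. We obtain $\mathbb P(\tau\le\Gamma'N)\to0$ in the iterated limit, which proves the lower bound. □

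### C.2 Upper bound

Take $\delta$ small and put $J=\lceil\log\Lambda\rceil$. Throughout, $\Delta$ is sufficiently small given $\delta$ and the instance, and $o(1)$ refers to $\delta\downarrow0$. Constants may depend on $K,r,\sigma,h$ and the spectra.

The program (8) has a unique minimizer $t^*$. Otherwise, by strict convexity, the midpoint of two minimizers would leave some constraint $j$ slack, and $t_j$ could be reduced. Small relative changes in $h$ and $(G_i)$ leave the feasible set between two nearby dilations of itself. Together with uniqueness, this shows that $t^*$ is continuous in these parameters.

**Estimators.** Choose $S_1,S_2,\ldots\in\mathcal S$ whose kernels are dense, in $L^1\cap L^2$, among the kernels of $\mathcal S$. Both $v(S)$ and $\varphi_S$ are continuous in that norm.

We need a multiplier $\Omega$, the Laplace transform of a compactly supported real measure on $[0,\infty)$, such that

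$$\Omega(\gamma)=1,\qquad|\Omega(iy)|\le(1+1/J)\begin{cases}\Lambda^{1-\theta},&y\in I,\\ \Lambda^{-\theta},&y\notin I.\end{cases}$$

To construct it, note that the logarithm of the step function in braces has $\Pi$-mean zero. Take a smooth positive even minorant, constant outside $I$, whose logarithmic mean is close to zero. Its outer function is a uniform limit of real polynomials in $(p-\gamma)/(p+\gamma)$. Each such polynomial is the Laplace transform of a finite real measure. Truncate that measure and normalize at $\gamma$.

Then $S_k\Omega\in\mathcal S$. For $k\le J$, let $w_{n,k}^\pm$ be the weights of Lemma 4 for $S_k\Omega$, with $\eta=1/\Lambda$. For each fixed $k$, uniformly over $n=tN\ge N/J$,

$$\Lambda\|w_{n,k}^\pm\|\le\Delta t^{-\gamma}\big(v(S_k)+o(1)\big),\qquad\int|w_{n,k}^\pm[u]|\,d\nu_i\le\Delta t^{-\gamma}\Big(\int\varphi_{S_k}d\bar\nu_i+o(1)\Big).\tag{18}$$

Also let $f_k$ be the sequence of Lemma 3 for $S_k$, with $\eta=1/\Lambda$. Put $n_0=\lceil N/J\rceil$, increased if necessary so that all the weights used below exist for $n\ge n_0$. No increase is needed for small $\Delta$.

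**The policy.**

1. Pull each arm $n_0$ times. Estimate $\mu_i$ by Lemma 2 with $S_1$, and set
$$\hat h_i=\frac{\hat\mu_i-\min_j\hat\mu_j}\Delta,\qquad\hat G_i=\min_{k\le J}\{v(S_k)+\langle f_k,Y_i\rangle\}.$$
2. Let $\hat t$ solve (8) with these estimates, and clip each coordinate to $[1/J,J]$. If there is a tie or some $\hat G_i\le0$, use $\hat t=(1,\dots,1)$.
3. In epoch $\ell=1,2,\dots$, bring arm $i$ to $n_i=n_0l_i$ pulls, where $l_i=\lceil\ell\hat t_i\rceil$.
4. Stop and recommend $i$ if, for every $j\ne i$, there are $k,k'\le J$ with
$$\langle w^-_{n_j,k'},Y_j\rangle-\langle w^+_{n_i,k},Y_i\rangle>\sigma\sqrt{2\big(\|w^-_{n_j,k'}\|^2+\|w^+_{n_i,k}\|^2\big)\log\frac{4KJ^2l_i^2l_j^2}\delta}.\tag{19}$$

**Correctness.** In any instance, fix an optimal arm $j$. For a suboptimal $i$ and deterministic $(k,k',l_i,l_j)$, the left side of (19) is Gaussian with mean at most $\mu_j-\mu_i<0$. So (19) has probability at most $\delta/(4KJ^2l_i^2l_j^2)$. The sum over $i,k,k',l_i,l_j$ is below $\delta$. This union bound covers all data-dependent choices of the counts.

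**The pilot.** Each $\hat\mu_i/\Delta$ has bias and standard deviation $O(J^\gamma\Lambda^{\theta-1})$. Each $\langle f_k,Y_i\rangle$ estimates $\int\varphi_{S_k}d\nu_i$ with bias and standard deviation $O(1/\Lambda)$, uniformly in $k$. By Lemma 1,

$$\min_{k\le J}\Big\{v(S_k)+\int\varphi_{S_k}d\nu_i\Big\}\to G_i.$$

Fix $\epsilon\in(0,1/3)$. Gaussian tails and the continuity of $t^*$ give $|\hat t_i/t_i^*-1|\le\epsilon$ for all $i$, except with probability $o(J^{-3})$.

**The typical stopping epoch.** Put $t=(1+\epsilon)t^*$. For $j\ne b$, consider

$$\inf_{S,S'\in\mathcal S}\Big\{t_b^{-\gamma}\!\int\varphi_S\,d\bar\nu_b+t_j^{-\gamma}\!\int\varphi_{S'}\,d\bar\nu_j+\sqrt{t_b^{-2\gamma}v(S)^2+t_j^{-2\gamma}v(S')^2}\Big\}.\tag{20}$$

Write the square root as a maximum of linear forms over the quarter disc. By the minimax theorem, Lemma 1, and (17), the infimum equals

$$\big((G_bt_b^{-\gamma})^q+(G_jt_j^{-\gamma})^q\big)^{1/q}<h_j.$$

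Hence some fixed pair $S_k,S_{k'}$ makes the expression in (20) strictly smaller than $h_j$.

After a successful pilot, the counts at epoch $\ell_*=\lceil(1+3\epsilon)J\rceil$ satisfy $n_i\ge t_iN$ and $l_i=O(J)$. The logarithm in (19) is then $(1+o(1))\log(1/\delta)$. Fix any such deterministic counts and take $i=b$. By (18), the mean of the left side of (19) exceeds the right side by at least a positive constant times $\Delta$. Its standard deviation is $O(\Delta/\Lambda)$.

Take a union bound over $j$ and the $O(J^2)$ possible pairs of counts. With probability $1-o(J^{-3})$, the policy stops by epoch $\ell_*$ and uses at most

$$\big((1+3\epsilon)(1+\epsilon)\Gamma+o(1)\big)N$$

pulls.

**The tail.** Each epoch uses at most $K(J+1)n_0=O(N)$ pulls. On the exceptional event, the first $J^3$ epochs therefore contribute $o(N)$ to the expectation.

For $\ell\ge J^3$, clipping gives $n_i/N\ge\ell/J^2\ge\ell^{1/3}$ and $l_i\le\ell J+1$. Use $k=k'=1$ in (18). The biases and the threshold in (19) total $O(\Delta\ell^{-\gamma/3}\sqrt{\log\ell})$, which is below $\Delta h_j/2$ for small $\delta$. The standard deviation is $O(\Delta\ell^{-\gamma/3}/\Lambda)$. So, for some $c_0>0$,

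$$\mathbb P(\text{no stop by epoch }\ell)\le K(\ell J+1)^2\exp(-c_0\Lambda^2\ell^{2\gamma/3}).$$

The sum over $\ell\ge J^3$ is $o(1)$. Thus $\mathbb E\tau\le((1+3\epsilon)(1+\epsilon)\Gamma+o(1))N$. The policy does not depend on $\epsilon$, so we may let $\epsilon\downarrow0$. □

### C.3 A rule without a gap scale

Fix $S\in\mathcal S$ and take $\eta=1$ in Lemma 4. There are constants $C_r,n_r$ such that, for $n\ge n_r$, both $\|w_n^\pm\|$ and $\sup_{u\ge r}|w_n^\pm[u]|$ are at most $C_rn^{-\gamma}$.

Run successive elimination (Even-Dar et al., 2006) at the lengths $n=2^\ell n_r$, $\ell\ge1$, with the confidence bounds

$$\langle w_n^\pm,Y_i\rangle\pm\sigma x_\ell\|w_n^\pm\|,\qquad x_\ell=\sqrt{2\log(4K\ell^2/\delta)}.$$

Let $B=\max_i\|\nu_i\|$, which the rule does not need to know. By a union bound, with probability at least $1-\delta$, every confidence bound is valid and lies within $C_rn^{-\gamma}(B+2\sigma x_\ell)$ of $\mu_i$.

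On that event the best arm survives. An arm with gap $\Delta_j$ is removed once $2C_rn^{-\gamma}(B+2\sigma x_\ell)<\Delta_j$. On every instance with a unique best arm, the total number of pulls is therefore at most

$$\sum_{j\ne b}\Big(1+\frac{B+\sigma}{\Delta_j}\Big)^{1/\sqrt{r(1-r)}},$$

up to a constant depending on $r$ and logarithmic factors. □
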